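# A Short Proof of High Breakdown for Exponentially Tilted Regression via the Entropy of the Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

The regression estimator of Bondell and Stefanski (2013) maximizes the entropy of its weights subject to a target residual variance. Their main theorem says that it has the largest finite-sample breakdown point possible for an equivariant estimator. The theorem assumes predictors in general position and a target that lies between the trimmed and ordinary least squares mean squared residuals and stays bounded under contamination. We give a short proof under the same assumptions, with no Lagrange multipliers, saddlepoint criterion, or divergent sequences. The proof extends to Cressie-Read divergences of index $\gamma>-1$ with nonnegative weights. For $\gamma\le-1$, which includes empirical likelihood, we show that one leverage point causes breakdown, provided that no exact fit covers roughly half of the data.

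**Key Words:** Breakdown point; Cressie-Read divergence; Empirical likelihood; Entropy; Exponential tilting; Least trimmed squares; Robust regression; Weighted least squares.

## 1 Introduction

Least squares is efficient for the linear model with normal errors, but one aberrant observation can move it arbitrarily far. The breakdown point (Donoho and Huber, 1983) records how many such observations an estimator can withstand. With $n$ observations and $k$ coefficients, a regression-equivariant estimator can withstand at most $\lfloor (n-k)/2\rfloor$ (Rousseeuw and Leroy, 1987).

Least trimmed squares (LTS; Rousseeuw, 1984) reaches this limit at a considerable cost in efficiency. Yohai (1987) and Gervini and Yohai (2002) combined high breakdown with high and full asymptotic efficiency, respectively. Bondell and Stefanski (2013) proposed a weighted least squares estimator whose weights are as nearly equal as a robust target variance allows, and proved that it has maximum breakdown point. Simulations by Maronna and Yohai (2015) confirm its high finite-sample efficiency, although they also show substantial contamination bias.

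The only proof of this breakdown theorem known to us is the original one. It introduces Lagrange multipliers and passes to a saddlepoint problem with the same stationarity equations. The profiled criterion is bounded from below in two separate cases, and from above along a divergent sequence of estimates. A second limit, in the multiplier, then gives a contradiction.

We argue with the weights instead. Put $h=\lfloor(n+k+1)/2\rfloor$. Some mixture of LTS weights and equal weights is feasible, so the optimal weights have entropy at least $\log h$. This forces $h$ of them to exceed a constant that does not depend on the data. At least $k$ of those belong to uncontaminated points, whose residuals are therefore bounded, and $k$ such residuals confine the estimate.

The ingredients have precedents. Comparison with the LTS subset is taken from Bondell and Stefanski. Choi, Hall, and Presnell (2000) obtain robustness from weights within a fixed divergence of equal weighting. Osama, Zachariah, and Stoica (2019) impose a lower bound on entropy and interpret it as an effective sample size. The final counting step is standard (Rousseeuw, 1984; Vandev and Neykov, 1998), and Maronna and Yohai (2015) use it with a lower bound on weights for a different estimator. Our contribution is the direct route from the constrained problem to that step.

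Section 2 recalls the estimator and Section 3 states the theorem. Section 4 treats the saddlepoint form and other divergences, and Section 5 concludes. The whole proof of the theorem is in Section 6.1 of the appendix.

## 2 Formulation of the Estimator

The data are $(\mathbf x_i,y_i)\in\mathbb R^k\times\mathbb R$, $i=1,\dots,n$, with $n>k$ and residuals $r_i(\boldsymbol\beta)=y_i-\mathbf x_i^T\boldsymbol\beta$. For a probability vector $\boldsymbol p=(p_1,\dots,p_n)$ define

$$
H(\boldsymbol p)=-\sum_i p_i\log p_i,\qquad
S(\boldsymbol p,\boldsymbol\beta)=\sum_i p_i r_i^2(\boldsymbol\beta),\qquad
V(\boldsymbol p)=\min_{\boldsymbol\beta}S(\boldsymbol p,\boldsymbol\beta),
$$

where $0\log0=0$. Given a target variance $\widetilde\sigma_{\rm T}^2$ computed from the data, the exponential tilting estimator $(\widehat{\boldsymbol p},\widehat{\boldsymbol\beta})$ solves

$$
\text{maximize } H(\boldsymbol p)\quad\text{subject to}\quad
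\sum_i p_i r_i(\boldsymbol\beta)\mathbf x_i=\mathbf 0,\qquad
S(\boldsymbol p,\boldsymbol\beta)=\widetilde\sigma_{\rm T}^2. \tag{1}
$$

The first constraint says that $\boldsymbol\beta$ is a weighted least squares fit. Thus a pair is feasible exactly when $S(\boldsymbol p,\boldsymbol\beta)=V(\boldsymbol p)=\widetilde\sigma_{\rm T}^2$.

Let $\boldsymbol u=(1/n,\dots,1/n)$. Let $\boldsymbol w$ minimize $V$ among the vectors that put weight $1/h$ on each of $h$ observations. Then $V(\boldsymbol u)$ is the mean squared residual of ordinary least squares, and $V(\boldsymbol w)\le V(\boldsymbol u)$ is the mean of the $h$ smallest squared LTS residuals.

## 3 Breakdown and Boundedness

Following Bondell and Stefanski, we report the breakdown point as a count. It is the largest $m$ such that the estimate stays bounded when any $m$ pairs $(\mathbf x_i,y_i)$ are replaced arbitrarily. If there are several solutions, all must stay bounded, and the absence of a solution counts as breakdown.

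Split the data into a fixed set $\mathcal G$ of $h$ good points and a freely varying set $\mathcal C$ of $n-h$ points. The assumptions, with their original labels, are as follows.

**(FB1)** Any $k$ predictor vectors in $\mathcal G$ are linearly independent.

**(FB2)** $\widetilde\sigma_{\rm T}^2\le V(\boldsymbol u)$.

**(FB3)** If $\widetilde\sigma_{\rm T}^2<V(\boldsymbol u)$, then $\widetilde\sigma_{\rm T}^2\ge V(\boldsymbol w)$.

**(FB4)** $\sup_{\mathcal C}\widetilde\sigma_{\rm T}^2<\infty$.

Conditions (FB2) and (FB3) concern the rule for choosing the target, and apply at every data set. For example, $\widetilde\sigma_{\rm T}^2=\min\{KV(\boldsymbol w),V(\boldsymbol u)\}$ with a constant $K\ge1$ satisfies both. It also satisfies (FB4), because $V(\boldsymbol w)\le h^{-1}\sum_{\mathcal G}y_i^2$.

**THEOREM 1 (HIGH BREAKDOWN; Bondell and Stefanski, 2013)** *Under (FB1)-(FB4), problem (1) has a solution for every $\mathcal C$, and $\sup_{\mathcal C}\|\widehat{\boldsymbol\beta}\|<\infty$. When the conditions hold for every choice of $\mathcal G$, the breakdown point is $n-\lfloor(n+k+1)/2\rfloor$, and no regression-equivariant estimator has a larger one.*

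The proof is in Section 6.1. Its first step also leads to a short proof of the companion theorem on asymptotic boundedness, which is stated with its conditions in Section 6.4.

## 4 Related Formulations

Neither result in this section is used to prove Theorem 1.

### 4.1 Alternative Characterization

For computation and analysis, Bondell and Stefanski maximize

$$
Q_n(\boldsymbol\beta)=\inf_{\tau\ge0}\ \frac1n\sum_i\exp\left[\tau\{\widetilde\sigma_{\rm T}^2-r_i^2(\boldsymbol\beta)\}\right].
$$

They connect this problem to (1) through first-order conditions. In fact the global solutions coincide, so Theorem 1 holds under either definition.

**PROPOSITION 1** *Under (FB2) and (FB3), the maximizers of $Q_n$ are exactly the $\boldsymbol\beta$-components of the solutions of (1).*

### 4.2 Other Cressie-Read Divergences

Let $\widehat{\boldsymbol\beta}_\gamma$ be obtained by minimizing the Cressie and Read (1984) divergence $D_\gamma(\boldsymbol p)=\sum_i\phi_\gamma(p_i)$ over probability vectors, subject to the constraints in (1). Here

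$$
\phi_\gamma(p)=\frac{(np)^{\gamma+1}-1}{n\gamma(\gamma+1)}\quad(\gamma\ne-1,0),\qquad
\phi_{-1}(p)=-\frac{\log(np)}{n},\qquad
\phi_0(p)=p\log(np),
$$

with values at $p=0$ defined as limits. Exponential tilting is $\gamma=0$ and empirical likelihood is $\gamma=-1$. Bondell and Stefanski (2013, Section 7) ask whether empirical likelihood also has maximum breakdown point. It does not.

**THEOREM 2 (OTHER DIVERGENCES)**

*(a) For $\gamma>-1$, Theorem 1 holds for $\widehat{\boldsymbol\beta}_\gamma$ under the same conditions.*

*(b) Let $\gamma\le-1$. Assume (FB2) and (FB3), and that no $h-1$ of the original observations are fitted exactly by one $\boldsymbol\beta$. Then replacing a single observation can make $\|\widehat{\boldsymbol\beta}_\gamma\|$ arbitrarily large.*

## 5 Conclusion

The high breakdown point of exponential tilting comes from one property of entropy: equal weights on $h$ points are strictly preferred to any weights on fewer points. Every Cressie-Read divergence with $\gamma>-1$ shares this property. For $\gamma\le-1$, discarding a point has infinite cost, so the fit follows a sufficiently remote leverage point.

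Theorem 2(b) requires contamination of the predictors, and says nothing about outliers confined to the response. We have not revisited the consistency, asymptotic normality, or efficiency of the estimator.

## 6 Appendix

### 6.1 High Breakdown: Proof of Theorem 1

*Step 1: Some feasible pair has entropy at least $\log h$.* Put $\boldsymbol p_t=(1-t)\boldsymbol w+t\boldsymbol u$ for $0\le t\le1$. The function $t\mapsto V(\boldsymbol p_t)$ is a finite-valued infimum of affine functions. It is therefore concave and upper semicontinuous, and hence continuous on $[0,1]$. By (FB2), (FB3), and the intermediate value theorem, $V(\boldsymbol p_t)=\widetilde\sigma_{\rm T}^2$ for some $t$. This $\boldsymbol p_t$, with its weighted least squares fit, is feasible. None of its entries exceeds $1/h$, so $H(\boldsymbol p_t)\ge\log h$.

*Step 2: Entropy at least $\log h$ keeps $h$ weights away from zero.* A probability vector with $j$ nonzero entries has entropy at most $\log j$. So on the compact set $\{\boldsymbol p:H(\boldsymbol p)\ge\log h\}$, the $h$th largest entry is a positive continuous function. Its minimum $c>0$ depends only on $n$ and $h$.

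*Step 3: These weights confine the fit.* Take any feasible pair with $H(\boldsymbol p)\ge\log h$. At least $h$ points have weight $c$ or more, and at least $h-(n-h)\ge k$ of them are good. Let $I$ index $k$ such good points, with design matrix $X_I$ and responses $\mathbf y_I$. Then $c\|\mathbf y_I-X_I\boldsymbol\beta\|^2\le\widetilde\sigma_{\rm T}^2$, and $X_I$ is invertible by (FB1). Hence

$$
\|\boldsymbol\beta\|\le\max_{I\subseteq\mathcal G,\ |I|=k}\ \|X_I^{-1}\|\left(\|\mathbf y_I\|+\widetilde\sigma_{\rm T}/\sqrt c\right). \tag{2}
$$

The feasible pairs with $H(\boldsymbol p)\ge\log h$ thus form a nonempty compact set. So (1) has a solution, and every solution satisfies (2). By (FB4), $\sup_{\mathcal C}\|\widehat{\boldsymbol\beta}\|<\infty$.

It remains to check that $n-h$ cannot be improved.

*Equivariant estimators.* We recall the argument of Rousseeuw and Leroy (1987, Chapter 3). Choose $\boldsymbol v\ne\mathbf 0$ orthogonal to $k-1$ of the predictors, and split the other $n-k+1$ points into two groups of size at most $n-h+1$. Form one sample by adding $t\mathbf x_i^T\boldsymbol v$ to the responses in the first group, and another by subtracting it in the second. Equivariant estimates from the two samples differ by $t\boldsymbol v$, so they cannot both stay bounded as $t\to\infty$.

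*The estimator itself.* The preceding argument covers $\widehat{\boldsymbol\beta}$ when the target is regression invariant. For a general target, fix $B>0$ and compute $M=n^{-1}\sum_i(|y_i|+B\|\mathbf x_i\|)^2$ from the original data. Replace $n-h+1$ observations by $(\mathbf x,B\|\mathbf x\|)$, with $\mathbf x\neq\mathbf 0$. The vector $\boldsymbol b=B\mathbf x/\|\mathbf x\|$ fits these exactly, so $\widetilde\sigma_{\rm T}^2\le S(\boldsymbol u,\boldsymbol b)\le M$. By Steps 1 and 2, which use only (FB2) and (FB3), one replaced point has weight at least $c$ in any solution. Its residual is at most $\sqrt{M/c}$ in absolute value, and so

$$
\|\widehat{\boldsymbol\beta}\|\ge B-\sqrt{M/c}\,\big/\,\|\mathbf x\|. \tag{3}
$$

The right side tends to $B$ as $\|\mathbf x\|\to\infty$, and $B$ is arbitrary. ●

### 6.2 Alternative Characterization: Proof of Proposition 1

We first show that the solutions of (1) are unchanged if its constraints are relaxed to $S(\boldsymbol p,\boldsymbol\beta)\le\widetilde\sigma_{\rm T}^2$. Suppose a pair satisfies this inequality but is not feasible for (1). Then $V(\boldsymbol p)<\widetilde\sigma_{\rm T}^2\le V(\boldsymbol u)$, so $\boldsymbol p\ne\boldsymbol u$. As in Step 1, some $(1-t)\boldsymbol p+t\boldsymbol u$ with $t>0$ gives a feasible pair for (1). Its entropy is at least $(1-t)H(\boldsymbol p)+t\log n>H(\boldsymbol p)$, which proves the claim.

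The rest is standard entropy duality (see Csiszár, 1975). Fix $\boldsymbol\beta$, and put $a_i=\widetilde\sigma_{\rm T}^2-r_i^2(\boldsymbol\beta)$ and $Z(\tau)=\sum_ie^{\tau a_i}$. Since the relaxed problem is feasible by Step 1, it suffices to show that

$$
nQ_n(\boldsymbol\beta)=\max\Big\{e^{H(\boldsymbol p)}:\ \sum_ip_ia_i\ge0\Big\}, \tag{4}
$$

where the maximum of the empty set is zero.

If no $a_i$ is positive, both sides count the indices with $a_i=0$. Otherwise $Z$ attains its minimum over $[0,\infty)$ at some $\tau$, where $Z'(\tau)\ge0$ and $\tau Z'(\tau)=0$. Jensen's inequality gives

$$
H(\boldsymbol p)+\tau\sum_ip_ia_i=\sum_{p_i>0}p_i\log(e^{\tau a_i}/p_i)\le\log Z(\tau),
$$

so the right side of (4) is at most $Z(\tau)=nQ_n(\boldsymbol\beta)$. The weights $p_i=e^{\tau a_i}/Z(\tau)$ satisfy $\sum_ip_ia_i=Z'(\tau)/Z(\tau)\ge0$ and $H(\boldsymbol p)=\log Z(\tau)$, so equality holds. ●

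### 6.3 Other Divergences: Proof of Theorem 2

(a) For $\gamma>-1$, $\phi_\gamma$ is continuous and strictly convex on $[0,1]$. Thus $D_\gamma(\boldsymbol u)\le D_\gamma(\boldsymbol w)$, and the vector in Step 1 satisfies $D_\gamma(\boldsymbol p_t)\le D_\gamma(\boldsymbol w)$. If $\boldsymbol p$ has fewer than $h$ nonzero entries, the strict Jensen inequality on $h$ coordinates containing its support gives $D_\gamma(\boldsymbol p)>D_\gamma(\boldsymbol w)$. The value $D_\gamma(\boldsymbol w)$ depends only on $n$, $h$, and $\gamma$. Section 6.1 therefore applies with $D_\gamma(\boldsymbol p)\le D_\gamma(\boldsymbol w)$ in place of $H(\boldsymbol p)\ge\log h$.

(b) After one replacement, every set of $h$ points contains $h-1$ original ones. The absence of exact fits, with (FB2) and (FB3), gives $\widetilde\sigma_{\rm T}^2\ge V(\boldsymbol w)\ge s^2$ for some $s>0$ that depends only on the original data.

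Take $B$, $M$, and $\boldsymbol b$ as in Section 6.1, but replace only the last observation by $(\mathbf x,B\|\mathbf x\|)$. Again $\widetilde\sigma_{\rm T}^2\le M$. Put $\boldsymbol q_t=(1-t)(0,\dots,0,1)+t\boldsymbol u$. Then

$$
V(\boldsymbol q_t)\le S(\boldsymbol q_t,\boldsymbol b)\le tM,\qquad V(\boldsymbol q_1)\ge\widetilde\sigma_{\rm T}^2 .
$$

As in Step 1, $V(\boldsymbol q_t)=\widetilde\sigma_{\rm T}^2$ for some $t$, and necessarily $t\ge s^2/M$. So there is a feasible pair whose weights are all at least $a=s^2/(nM)$.

For $\gamma\le-1$, $\phi_\gamma$ is decreasing and tends to infinity at zero. Any feasible pair that does at least as well as the one just found satisfies

$$
\phi_\gamma(p_i)\le n\phi_\gamma(a)-(n-1)\phi_\gamma(1),\qquad i=1,\dots,n.
$$

All its weights are therefore at least some $c'>0$ that does not depend on $\mathbf x$. For each $\mathbf x$, the weight and residual vectors of such pairs form a compact set, so a solution exists. Every solution satisfies (3) with $c'$ in place of $c$. Let $\|\mathbf x\|\to\infty$ and recall that $B$ is arbitrary. ●

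When $k\ge2$, the first coordinate of $\mathbf x$ can be held at 1, so the construction respects an intercept.

### 6.4 Asymptotic Boundedness

Now let $n\to\infty$. The LTS subset size $h$ may be any integer between $n/2$ and $n$, and need not equal $|\mathcal G|$. The conditions are as follows.

**(AB1)** The good points are the first $|\mathcal G|$ terms of a sequence of independent copies of $(\mathbf x,y)$, with $\Pr(\mathbf x^T\boldsymbol v=0)=0$ for every $\boldsymbol v\ne\mathbf 0$.

**(AB2)** $|\mathcal G|/n\to(1+\delta)/2$ for some $\delta>0$.

**(AB3)** Almost surely $\sup_n\widetilde\sigma_{\rm T}\le\sigma_\infty$, for a finite constant $\sigma_\infty$.

**THEOREM 3 (Bondell and Stefanski, 2013)** *Under (FB2), (FB3), and (AB1)-(AB3), $\limsup_n\|\widehat{\boldsymbol\beta}\|<\infty$ almost surely.*

*Proof.* Almost surely (FB1) holds, and eventually $h+|\mathcal G|-n\ge k$. Solutions then exist as in Section 6.1, and $H(\widehat{\boldsymbol p})\ge\log h$.

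For $R>0$, let $N$ count the points with $|r_i(\widehat{\boldsymbol\beta})|\le R$. The remaining points have total weight at most $\sigma_\infty^2/R^2$. Jensen's inequality, followed by Cauchy-Schwarz on each group, gives

$$
\sqrt{n/2}\le e^{H(\widehat{\boldsymbol p})/2}\le\sum_i\sqrt{\widehat p_i}\le\sqrt N+\sqrt n\,\sigma_\infty/R .
$$

Fix $R$ so large that this forces $N/n\ge1/2-\delta/8$. By (AB2), eventually at least $\delta n/4$ of these $N$ points are good.

For independent sampling from any distribution on Euclidean space, the empirical frequencies of half-spaces converge uniformly to their probabilities, almost surely (Vapnik and Chervonenkis, 1971). A slab is a difference of nested half-spaces. Hence $\pi(\boldsymbol\beta)=\Pr(|y-\mathbf x^T\boldsymbol\beta|\le R)$ satisfies $\liminf_n\pi(\widehat{\boldsymbol\beta})\ge\delta/4$ almost surely.

Finally, $\pi(\boldsymbol\beta)\to0$ as $\|\boldsymbol\beta\|\to\infty$. Indeed, any such sequence has a subsequence along which $\boldsymbol\beta/\|\boldsymbol\beta\|$ converges, and along it $|y-\mathbf x^T\boldsymbol\beta|\to\infty$ almost surely by (AB1). Thus $\widehat{\boldsymbol\beta}$ eventually lies in a fixed bounded set. ●
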